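# Self-Propelled Drift in Event-Triggered Distributed Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article asks how slowly the triggering threshold $\delta(t)$ of the distributed proportional–integral algorithm may decay. Xu et al. proved convergence for smooth nonconvex costs when the decay is exponential. We show that the errors produced by the triggering law itself can propel the agents at an average speed of order $\delta(t)$. Consider a connected vertex-transitive graph whose largest Laplacian eigenvalue is at least one, any gains allowed by Xu et al., and a common nonincreasing threshold with small logarithmic derivative. We construct quadratic local costs whose average satisfies the Polyak–Łojasiewicz (P–Ł) condition, yet agents that start at a common minimizer travel a distance of order $\int\delta$. For other smooth costs, they raise the global cost by order $\int\delta^2$. Both orders match upper bounds. For these graphs and gains, and common nonincreasing thresholds for which $\dot\delta/\delta$ has a limit, two exact conditions follow. The agents converge on all smooth P–Ł problems if and only if $\delta$ is integrable. They approach the stationary set on all smooth coercive problems if and only if $\delta$ is square integrable. On a specially designed graph, one agent with a dominant, slowly varying threshold causes the same drift from an open set of initial states.**

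***Index Terms*—Distributed nonconvex optimization, event-triggered communication, lower bound, Polyak–Łojasiewicz (P–Ł) condition, triggering threshold.**

## I. Introduction

Proportional–integral (PI) feedback is a standard way to solve distributed optimization problems in continuous time [1], [2]. In an event-triggered implementation, an agent broadcasts only when its state has moved a prescribed distance from its last broadcast value. Decaying thresholds of this kind were studied for consensus in [3]. For convex costs, event-triggered PI and gradient tracking algorithms were analyzed in [2] and [4], and summability conditions on the thresholds were used in [5] and [6]. Discrete-time nonconvex methods were studied in [7] and [8].

The closest work is that of Xu et al. [9], who equipped the PI algorithm with thresholds $a_ie^{-b_it}$. They proved asymptotic stationarity for smooth nonconvex costs, and exponential convergence under the P–Ł condition. A slower decay lets an agent move farther between broadcasts, so it is natural to ask how far their requirement can be relaxed.

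Summable errors are a classical hypothesis for inexact iterations [10]. An adversary who chooses the errors can easily make them accumulate. Triggering errors, however, are determined by the trajectory and are reset at every broadcast, so one might expect them to average out. We show that they need not. The contributions are as follows.

1) On connected vertex-transitive graphs with largest Laplacian eigenvalue at least one, we construct trajectories that drift by order $\int\delta$ on a quadratic P–Ł problem, or climb by order $\int\delta^2$ on a smooth problem. This holds for every gain pair of [9] and every common, nonincreasing, sufficiently slowly varying threshold.
2) For these graphs and gains, and common nonincreasing thresholds whose logarithmic derivative has a limit, we obtain necessary and sufficient conditions for convergence. For the law $ae^{-bt}$ with small $b$, the drift and the climb have exact orders $a/b$ and $a^2/b$.
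3) We show that the drift does not depend on symmetric initial states or simultaneous events. On a suitable graph, it occurs for an open set of initial states when one agent's slowly varying threshold is much larger than the others.

Compared with [2], [4]–[9], which give sufficient conditions, this article gives lower bounds realized by the actual triggering law. Our upper bounds are short consequences of the Lyapunov inequality in [9]. The constructions use return maps in the manner of relay feedback theory [11], together with the idea of averaging [12].

Section II states the problem, Section III gives the results, Section IV describes a two-agent example, and Section V concludes. The proofs are in the Appendix.

*Notation:* A bar denotes an average over the agents, and $\|\cdot\|$ is the Euclidean norm. The largest and the smallest positive eigenvalues of the Laplacian $L$ are $\rho(L)$ and $\underline\rho(L)$. The letters $c$ and $C$ denote positive constants that may change between formulas and do not depend on time or on the thresholds. A matrix is Schur if its spectral radius is below one.

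## II. Problem Formulation and Motivation

A network of $n$ agents on a weighted graph $\mathcal G$ seeks to solve

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

*Assumption 1:* The graph is undirected and connected.

*Assumption 2:* Each $f_i$ is of class $C^2$ with $\|\nabla^2f_i\|\le L_f$, and $f$ attains its minimum $f^\star$.

*Assumption 3:* There is $\nu>0$ such that $\frac12\|\nabla f(x)\|^2\ge\nu(f(x)-f^\star)$ for all $x$.

The algorithm of [9] is

$$\dot x_i=-\alpha\sum_jL_{ij}\hat x_j-\beta v_i-\nabla f_i(x_i),\qquad \dot v_i=\beta\sum_jL_{ij}\hat x_j,\qquad \sum_iv_i(0)=0,\tag{2}$$

where $\hat x_j$ is the value last broadcast by agent $j$. Agent $i$ broadcasts at $t_1^i=0$ and then whenever its error reaches its threshold:

$$t^i_{k+1}=\inf\{t>t_k^i:\ \|x_i(t)-x_i(t_k^i)\|\ge\delta_i(t)\}.\tag{3}$$

Throughout, thresholds are positive, nonincreasing and of class $C^1$, and $\delta=\max_i\delta_i$. On a bounded time interval, the errors and hence the velocities are bounded, while the thresholds are bounded below. Thus (2)–(3) has a unique global solution with no Zeno behavior.

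The gains in [9] satisfy

$$\alpha\in[3\beta+\kappa_1,\kappa_2\beta],\qquad\beta>\max\{\kappa_1/(\kappa_2-3),\ \kappa_3\},\tag{4}$$

where

$$\kappa_1=\frac{(4L_f^4+1)/\kappa_3+4L_f^2+1}{\underline\rho(L)},\qquad\kappa_2=\sqrt{\kappa_3^2-\kappa_3}-\frac1{\underline\rho(L)},$$

$$\kappa_3>\max\Big\{4L_f^2,\ \tfrac12+\tfrac12\sqrt{1+(6+2/\underline\rho(L))^2}\Big\}.$$

Our lower bounds use only the consequence $\alpha\ge3\beta$. Define

$$S=\sum_i\|x_i-\bar x\|^2+\sum_i\Big\|v_i+\frac{\nabla f_i(\bar x)-\nabla f(\bar x)}\beta\Big\|^2,\qquad E=S+f(\bar x)-f^\star.$$

*Lemma 1 (see [9, eqs. (23)–(29)]):* Under Assumptions 1 and 2 and (4), there is a $C^1$ function $F$ of the state such that $cE\le F\le CE$ and, between events,

$$\dot F\le-c\big(S+\|\nabla f(\bar x)\|^2\big)+C\sum_i\|\hat x_i-x_i\|^2.\tag{5}$$

The constants depend only on the graph, the gains and $L_f$.

*Remark 1:* The derivation of (5) in [9] does not use the triggering law. In that derivation, the constant $c_2$ should be taken equal to $c_3$, which [9, eq. (13)] permits.

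Inequality (5) allows the errors to feed energy into the network. The question is whether (3) can make them do so indefinitely.

## III. Main Results

We begin with the upper bounds.

*Theorem 1:* Let Assumptions 1 and 2 and (4) hold.

1) Every solution satisfies

$$f(\bar x(t))-f^\star\le C\Big(E(0)+\int_0^t\delta^2\Big).\tag{6}$$

If $\int_0^\infty\delta^2<\infty$, then $x_i-\bar x\to0$ and $\nabla f(\bar x)\to0$.

2) If Assumption 3 also holds, then, with $C$ depending also on $\nu$,

$$\int_0^t\|\dot{\bar x}\|\le C\Big(\sqrt{E(0)}+\delta(0)+\int_0^t\delta\Big).\tag{7}$$

If moreover $\int_0^\infty\delta<\infty$, then all agents converge to one global minimizer.

*Proof:* See Appendix B. ■

For the lower bounds, write $x=(z,y)\in\mathbb R\times\mathbb R^d$ and consider

$$f_i(z,y)=\frac h2\|y\|^2-z\langle u_i,y\rangle+\psi(z),\qquad h>0,\quad\sum_iu_i=0.\tag{8}$$

Then $f=\frac h2\|y\|^2+\psi(z)$. When $\psi=0$, this function is convex, satisfies Assumption 3 with $\nu=h$, and is minimized on the $z$-axis.

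*Theorem 2:* Let $\mathcal G$ be connected and vertex-transitive as a weighted graph, with $\rho(L)\ge1$. Let $\alpha\ge3\beta>0$ and $L_f>0$. There exist $d\le n-1$, coefficients $h,u_i$ and constants $b_0,c,C>0$ with the following property.

Suppose all agents use the same threshold $\delta$, and $|\dot\delta|\le b_0\delta$ on $[t_0,\infty)$. Then there is $z_0\in(0,\delta(t_0)]$ such that, from $x_i(0)=(z_0,0)$ and $v_i(0)=0$, the following hold for all $t\ge t_0$.

1) For $\psi=0$,

$$\bar z(t)-\bar z(0)\ge c\int_{t_0}^t\delta-C\delta(t_0).\tag{9}$$

2) For some $\psi\ge0$ depending on $\delta$ and $t_0$,

$$f(\bar x(t))-f^\star\ge c\int_{t_0}^t\delta^2-C\delta(t_0)^2.\tag{10}$$

In both cases, Assumption 2 holds and $(z_0,0)$ is a global minimizer.

*Proof:* See Appendix C. ■

Rings, complete graphs, tori and hypercubes with unit weights all meet the graph hypothesis.

*Corollary 1:* Let $\mathcal G$ be as in Theorem 2 and let (4) hold. Let all agents use a threshold $\delta$ for which $\dot\delta/\delta$ has a limit in $[-\infty,0]$.

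1) The agents converge for every dimension, initial state and problem satisfying Assumptions 2 and 3 if and only if $\int_0^\infty\delta<\infty$.
2) Their distance to the stationary set of $f$ tends to zero for every dimension, initial state and problem satisfying Assumption 2 with coercive $f$ if and only if $\int_0^\infty\delta^2<\infty$.

*Proof:* See Appendix E. ■

*Remark 2:* The bounds are also tight for the law of [9]. In Theorem 2, assume (4), and take $\delta=ae^{-bt}$ and $t_0=0$, so that $E(0)\le Ca^2$. For all small $b$, (7) and (9) show that the first example converges to a point at distance of order $a/b$ from its start. By (6) and (10), the second eventually has a cost gap of order $a^2/b$. With continuous communication, the proof of Theorem 1 bounds these quantities by $Ca$ and $Ca^2$. Choosing $b=a^3$ and letting $a\to0$ makes the communication errors uniformly small and both effects arbitrarily large.

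*Remark 3:* Convex quadratic local costs cannot produce this drift. If their Hessians are $H_i\succeq0$ and $w$ is a direction along the set of minimizers, then $H_iw=0$ for all $i$ and $\langle w,\nabla f(0)\rangle=0$. Hence $\langle w,\bar x\rangle$ is constant under every triggering law.

In Theorem 2, all agents broadcast at the same instants. The next result needs no such coincidence.

*Theorem 3:* Let $\alpha\ge3\beta>0$ and $L_f>0$. There exist a connected weighted graph with $\underline\rho(L)\ge1/2$, coefficients $h,u_i$ with $d=1$, and constants $b_0\in(0,1)$ and $c,C>0$ with the following property. Suppose that

$$|\dot\delta_1|\le b_0\delta_1\quad\text{and}\quad\delta_j\le b_0\delta_1\ \ (j\ne1)\qquad\text{on }[0,\infty).$$

Then, with $t_0=0$, (9) holds for $\psi=0$ and (10) holds for some $\psi\ge0$, for all initial states in a nonempty open subset of $\{\sum_iv_i=0\}$. In both cases, Assumption 2 holds.

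*Proof:* See Appendix D. ■

*Remark 4:* Gains that satisfy (4) with $\underline\rho(L)=1/2$ also satisfy it on this graph. The agents $j\ne1$ may use the exponential thresholds $b_0\delta_1(0)e^{-b_0t}$. One slowly varying, nonintegrable threshold is therefore enough to carry the network to infinity.

## IV. Example

Take two agents joined by an edge of weight one. The costs in the proof of Theorem 2 become

$$f_1(z,y)=\ell\Big(\frac7{24}y^2-zy\Big),\qquad f_2(z,y)=\ell\Big(\frac7{24}y^2+zy\Big),$$

with $\ell>0$ sufficiently small. The agents stay at mirror points $(z,y)$ and $(z,-y)$, and $\dot z=\ell y$.

The mechanism is as follows. Broadcasts make $y$ oscillate over an interval of length about $\delta$. The integrator holds the time average of $\hat y$ near zero, but not that of $y$, so an off-center oscillation moves $z$. Motion in $z$ uses up part of the threshold and shortens the two strokes unequally. This pushes a nearly centered oscillation off center and keeps it there.

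For gains satisfying (4) and $\delta=(1+t)^{-\theta}$, Theorems 1 and 2 give the following exact growth orders. They are proved, not simulated.

| Exponent | Distance moved, $\psi=0$ | Cost gap, $\psi$ as in (10) |
|---|---|---|
| $\theta>1$ | bounded | bounded |
| $\theta=1$ | $\log t$ | bounded |
| $1/2<\theta<1$ | $t^{1-\theta}$ | bounded |
| $\theta=1/2$ | $t^{1/2}$ | $\log t$ |
| $0\le\theta<1/2$ | $t^{1-\theta}$ | $t^{1-2\theta}$ |

## V. Conclusion

The exponential decay in [9] can be relaxed to integrability for convergence to a minimizer under the P–Ł condition. It can be relaxed to square integrability for convergence to the stationary set of a coercive cost. In the setting of Corollary 1, neither condition can be weakened.

Two questions remain open. Our necessity results do not cover thresholds with recurring abrupt drops. Also, in the climbing example with $\delta\to0$, the gradient still tends to zero while the agents escape. We have not determined whether this weaker property can fail for vanishing thresholds.

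## Appendix

### A. Proof Preparation

**1) A scalar oscillator.** Let $0<\gamma\le1/9$ and consider

$$\dot y=-\hat y+q,\qquad\dot q=-\gamma\hat y,\tag{11}$$

where $\hat y$ is reset to $y$ when $|y-\hat y|=1$. For $0<\mu\le1/5$, put $A=\frac12-\mu$ and $B=\frac12+\mu$.

Start from $y=\hat y=B$ and $q=Q\in[0,\gamma]$. Then $\dot y=Q-B-\gamma Bt<0$, and $y$ reaches $-A$ with $q=-\Phi_B(Q)$, where

$$\Phi_B(Q)=\sqrt{(B-Q)^2+2\gamma B}-B.$$

Both $\Phi_A$ and $\Phi_B$ fix $\gamma/2$ and have derivatives of modulus below one, so they are contractions of $[0,\gamma]$. By symmetry, $y$ next increases to $B$ and arrives with $q=\Phi_A(\Phi_B(Q))$.

Hence, for each $\mu$, the value $Q=\gamma/2$ gives a periodic orbit that attracts all $Q\in[0,\gamma]$. Its two legs last $T_1=1/B$ and $T_2=1/A$. On each leg $y$ is quadratic, so its integral is $T\mu-\ddot yT^3/12$. This gives

$$\int_{\text{leg 1}}y=\frac\mu B+\frac\gamma{12B^2},\qquad\int_{\text{leg 2}}y=\frac\mu A-\frac\gamma{12A^2}.\tag{12}$$

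For a periodic function $\varphi$, let $[\varphi]$ be its mean on the first leg minus its mean on the second. Since $AB\ge0.21$, the periodic orbit satisfies

$$\oint y=\frac\mu{AB}\Big(1-\frac\gamma{6AB}\Big)>0,\qquad\oint\hat y=0,\qquad[y]=\frac\gamma{12AB},\qquad[\hat y]=1,\tag{13}$$

where $\oint$ denotes the integral over one period.

**2) Walking sets.** In both constructions, the $u_i$ are proportional to a small parameter $\sigma>0$. For Theorem 2, we work in an invariant subspace on which all agents trigger together. For Theorem 3, we use the whole state space.

When $\psi=0$, adding a number $w$ to every $z_i$ and $(0,wu_i)$ to every $\beta v_i$ maps solutions to solutions. We call this a *shift*. Multiplying the states and thresholds by one positive number also preserves solutions.

At a triggering time $\tau$ of agent 1, the *normalized state* is $(x,v)/\delta(\tau)$, shifted so that $\bar z=0$. A *leg* is the interval between consecutive triggers of agent 1, and a *cycle* is two consecutive legs.

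A compact set $\mathcal K$ of normalized states is a *walking set* if there are $b_0,c_0,T_0>0$ for which the following holds. Suppose that:

- the normalized state at $\tau$ lies in $\mathcal K$;
- from $\tau$ on, the thresholds satisfy the hypotheses of the theorem in question;
- the terms $\psi'(z_i)$ in (2) are replaced by continuous inputs bounded by $b_0\delta(\tau)$, equal for all agents in the case of Theorem 2.

Then the cycle ends at a time $\tau'\le\tau+T_0$ with normalized state in $\mathcal K$, and

$$\bar z(\tau')-\bar z(\tau)\ge c_0\delta(\tau),\qquad|z_i(t)-\bar z(\tau)|\le\delta(\tau)\quad\text{for all }i\text{ and }t\in[\tau,\tau'].\tag{14}$$

This property is preserved when $b_0$ is decreased.

**3) A criterion for walking sets.** Define the *model* by setting $\delta\equiv1$ and $\psi=0$, and, for Theorem 3, $\hat x_j=x_j$ for $j\ne1$. Divide the $z$-components of all $x_i$ and $v_i$ by $\sigma$, and write $Z_i=z_i/\sigma$.

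In both constructions, the model is linear on each leg, with coefficients polynomial in $\sigma$. Agent 1 has two scalar position coordinates $(Z,y)$, and a leg ends when

$$(y-\hat y)^2+\sigma^2(Z-\hat Z)^2=1.\tag{15}$$

The model is therefore defined also at $\sigma=0$. Write its normalized state at the start of a cycle as $(\mu,\xi)$, where $y=\frac12+\mu$ and $\xi$ collects the other coordinates. Let $I_1,I_2$ be the increments of $Z$ on the two legs.

*Lemma 2:* Suppose that, at $\sigma=0$, the return map over one cycle has a continuous curve of fixed points $(\mu,\xi^*(\mu))$, $\mu\in J=[\mu_-,\mu_+]$, along which:

- (a) $\dot y<0$ on the first leg and $\dot y>0$ on the second, including the one-sided derivatives at the endpoints;
- (b) the derivative of the $\xi$-component of the return map with respect to $\xi$ is Schur;
- (c) $I_1+I_2>0$;
- (d) $I_1-I_2$ is positive at $\mu_-$ and negative at $\mu_+$.

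Then there is a compact set $\mathcal K$, independent of $\sigma$ in these coordinates, that is a walking set for every sufficiently small $\sigma>0$. Its interior contains the curve except for the endpoints.

*Proof:* By (a), both crossings in (15) are transversal. Near the curve and for small $\sigma$, the leg durations, $I_1$, $I_2$ and the end state $(\mu',\xi')$ are thus smooth in $(\mu,\xi,\sigma)$. Equation (15) gives

$$\mu'=\mu-\sqrt{1-\sigma^2I_1^2}+\sqrt{1-\sigma^2I_2^2}.$$

Consequently,

$$\mu'=\mu+\sigma^2g(\mu,\xi)+O(\sigma^3),\qquad\xi'=\Pi(\mu,\xi)+O(\sigma),\tag{16}$$

where $g=(I_1^2-I_2^2)/2$ and $\Pi$ are evaluated at $\sigma=0$.

Let $D_\mu=\partial_\xi\Pi(\mu,\xi^*(\mu))$. By (b), the equation $D_\mu^TX_\mu D_\mu-X_\mu=-I$ has a positive definite solution, continuous in $\mu$. Put

$$\mathcal N(\mu,\xi)=\|X_\mu^{1/2}(\xi-\xi^*(\mu))\|,\qquad\mathcal K=\{(\mu,\xi):\mu\in J,\ \mathcal N\le r\}.$$

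For small $r>0$, the following three facts hold.

- There is $\vartheta<1$ with $\mathcal N(\mu,\Pi(\mu,\xi))\le\vartheta r$ on $\mathcal K$.
- By (c) and (d), $g$ is positive and bounded away from zero on a strip of $\mathcal K$ next to $\mu_-$, and so is $-g$ on a strip next to $\mu_+$.
- The increment of $\bar Z$ over a cycle has a positive lower bound on $\mathcal K$, because it equals $I_1+I_2$ on the curve.

It follows that there is $\eta>0$ such that, for $0<\sigma\le\eta$ and $(\mu,\xi)\in\mathcal K$,

$$|\mu'-\mu-\sigma^2g|\le\eta\sigma^2\ \text{ and }\ \|\xi'-\Pi\|\le\eta\quad\Longrightarrow\quad(\mu',\xi')\in\mathcal K.\tag{17}$$

Indeed, the step in $\mu$ is shorter than the strips are wide and points inward on them, so $\mu'\in J$. Uniform continuity of $\mathcal N$ then gives $\mathcal N(\mu',\xi')\le r$.

Fix a small $\sigma>0$. By (16), the model meets the hypotheses of (17) with $\eta/2$ in place of $\eta$. Its increment of $\bar z$ is at least $c\sigma$, and $|z_i(t)-\bar z(\tau)|\le C\sigma\le1/2$ during the cycle.

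The true trajectory, divided by $\delta(\tau)$, solves the model equations with inputs $O(b_0)$ and threshold $1+O(b_0)$ on bounded intervals. For Theorem 3, these inputs include the errors of the agents $j\ne1$. In the model, the error stays below one until it crosses transversally. The two hitting times and the end state therefore converge to those of the model as $b_0\to0$, uniformly on $\mathcal K$. For small $b_0$, (17) applies and (14) holds. ■

**4) From walking to climbing.**

*Lemma 3:* Let $\mathcal K$ be a walking set, with $b_0\le c_1:=c_0/T_0$. Fix $\tau_0\ge0$, numbers $z_-\le z_+$, and thresholds that satisfy the hypotheses from $\tau_0$ on. Put $r=\delta(\tau_0)$.

There is a nondecreasing $C^2$ function $\psi_*$, zero on $(-\infty,z_+]$ and with $|\psi_*''|\le L_f/2$, such that the following holds for $\psi\in\{0,\psi_*\}$. If agent 1 triggers at $\tau_0$ with normalized state in $\mathcal K$, and $\bar z(\tau_0)\ge z_-$, then for $t\ge\tau_0$,

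$$\bar z(t)\ge z_-+c\int_{\tau_0}^t\delta-Cr,\qquad\psi_*(\bar z(t))\ge c\int_{\tau_0}^t\delta^2-Cr(r+z_+-z_-).\tag{18}$$

*Proof:* Let $\zeta(t)=z_-+c_1\int_{\tau_0}^t\delta$, and define $G$ by $G(\zeta(t))=\delta(t)$. Extend $G$ by $r$ to the left of $z_-$, and by zero from $\zeta(\infty)$ on if that value is finite. Then $G$ is nonincreasing. It is 1-Lipschitz because $|\dot\delta|/(c_1\delta)\le1$.

With $\eta=\min\{b_0,L_f\}/2$, define

$$\tilde G(z)=\min\{G(z),\ \max\{z-z_+-r,0\}\},\qquad\psi_*'(z)=\frac\eta r\int_z^{z+r}\tilde G,\qquad\psi_*(z_+)=0.$$

Then $\psi_*$ is $C^2$, vanishes on $(-\infty,z_+]$, and satisfies $0\le\psi_*'\le\eta G$ and $|\psi_*''|\le\eta$.

Let $\tau_j$ be the start of the $j$th cycle. We show by induction that the normalized state at $\tau_j$ lies in $\mathcal K$ and that $\bar z(\tau_j)\ge\zeta(\tau_j)$. If this holds for $j$, then every $z\ge\bar z(\tau_j)-\delta(\tau_j)$ satisfies

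$$\psi_*'(z)\le\eta G\big(\zeta(\tau_j)-\delta(\tau_j)\big)\le2\eta\delta(\tau_j)\le b_0\delta(\tau_j).$$

Apply the walking property with $\psi'$ truncated at $b_0\delta(\tau_j)$. By (14), the truncation changes nothing during the cycle, so the conclusion holds for the true trajectory. The induction closes because $c_0\delta(\tau_j)\ge\zeta(\tau_{j+1})-\zeta(\tau_j)$.

There is no Zeno behavior, so $\tau_j\to\infty$. Hence (14) gives $\bar z(t)\ge\zeta(t)-(1+c_0)r$, which is the first bound. Since $\tilde G=G$ to the right of $z_++2r$,

$$\psi_*(\zeta(t))\ge\eta\int_{-\infty}^{\zeta(t)}\tilde G\ge\eta c_1\int_{\tau_0}^t\delta^2-\eta r(z_+-z_-+2r).$$

The second bound follows from $0\le\psi_*'\le\eta r$. ■

### B. Proof of Theorem 1

1) Integrating (5) gives $E(t)\le C(E(0)+\int_0^t\delta^2)$, and hence (6). Smoothness gives $\|\nabla f\|^2\le2L_f(f-f^\star)$. With (2) and $\sum_iv_i=0$, this yields

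$$\|\dot x_i\|\le C(\sqrt E+\delta),\qquad\|\dot{\bar x}\|\le C\sqrt E.$$

If $\delta$ is square integrable, then $\sum_i\|x_i-\bar x\|^2+\|\nabla f(\bar x)\|^2$ is integrable by (5) and has a bounded derivative. It therefore tends to zero.

2) Under Assumption 3, (5) gives $\dot F\le-2cF+C\delta^2$. Integrate, split the integral into unit intervals, and use the monotonicity of $\delta$ to obtain

$$\sqrt{F(t)}\le e^{-ct}\sqrt{F(0)}+C\sum_{j=0}^{\lfloor t\rfloor}e^{-c(t-j)}\delta(j).$$

Another integration gives (7), since $\sum_{j\le t}\delta(j)\le\delta(0)+\int_0^t\delta$. If $\delta$ is integrable, then $\bar x$ converges and $F\to0$, which proves the last claim. ■

### C. Proof of Theorem 2

**1) Reduction.** Let $\lambda=\rho(L)$ have multiplicity $d$. The projector onto its eigenspace commutes with the automorphisms of $\mathcal G$, so its diagonal is constant. Take an $n\times d$ matrix whose columns are an orthonormal basis of this eigenspace, and multiply its rows by $\sqrt{n/d}$. This gives unit vectors $\phi_i\in\mathbb R^d$ with

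$$\sum_jL_{ij}\phi_j=\lambda\phi_i,\qquad\sum_i\phi_i=0.$$

Set $u_i=\alpha\lambda\sigma\phi_i$, $h=\frac7{12}\alpha\lambda\sigma$ and $\gamma=\beta^2/(\alpha^2\lambda)\le1/9$. For small $\sigma$, the quadratic part of (8) is $(L_f/2)$-smooth.

States of the form

$$x_i=(z,y\phi_i),\qquad\beta v_i=\alpha\lambda\big(0,(\sigma z-q)\phi_i\big),\qquad z,y,q\in\mathbb R,$$

are invariant under (2)–(3) for every $\psi$, and all agents have the same error norm there. Measure time in units of $1/(\alpha\lambda)$, which affects only the constants. For $\psi=0$,

$$\dot z=\sigma y,\qquad\dot y=-\hat y+q-\tfrac7{12}\sigma y,\qquad\dot q=-\gamma\hat y+\sigma^2y.\tag{19}$$

**2) A walking set.** At $\sigma=0$, the model is (11) together with $\dot Z=y$, and $\xi=q$. Conditions (a)–(c) of Lemma 2 follow from Part 1 of Appendix A. By (12),

$$I_1-I_2=\frac\gamma{12}\Big(\frac1{A^2}+\frac1{B^2}\Big)-\frac{2\mu^2}{AB}.$$

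This tends to $2\gamma/3>0$ as $\mu\to0$. At $\mu=1/5$, it is less than $0.13-0.38<0$. Thus (d) holds with $\mu_+=1/5$ and some $\mu_-\in(0,1/10)$. Lemma 2 provides $\mathcal K$.

**3) Entering the walking set.** The orbit of (11) from $\hat y=y=3/5$, $q=0$ converges to the periodic orbit with $\mu=1/10$. After some number $j_0$ of cycles, its state is in the interior of $\mathcal K$. These finitely many crossings are transversal. Hence there is a neighborhood $\mathcal U$ of $(y,q)=(3/5,0)$ such that, for all small $\sigma$ and $b_0$, every normalized state in $\mathcal U$ reaches $\mathcal K$ after $j_0$ cycles, in bounded time.

Now start from $x_i(0)=(z_0,0)$ and $v_i(0)=0$. Until the next event, $\hat y=0$ and $q=\sigma z$. Solving (19) gives $(z-z_0,y)=z_0\mathcal E(t)$, where

$$\mathcal E(t)=\tfrac45\big(e^{3\sigma t/4}-1\big)\big(\tfrac45,\tfrac35\big)-\tfrac35\big(1-e^{-4\sigma t/3}\big)\big(\tfrac35,-\tfrac45\big).$$

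The two direction vectors are orthonormal. So $\|\mathcal E(t)\|$ increases strictly to infinity, and the direction of $\mathcal E(t)$ tends to $(\frac45,\frac35)$.

Fix $\sigma$ small and then $t_*$ large. Put $t_1=t_0+t_*$ and $z_0=\delta(t_1)/\|\mathcal E(t_1)\|\le\delta(t_1)$. The first event after time zero occurs exactly at $t_1$. There, $y/\delta$ is close to $3/5$ and $|q|/\delta\le2\sigma$, so the normalized state lies in $\mathcal U$.

The trajectory therefore reaches $\mathcal K$ at a time $\tau_0\le t_0+C$. Each leg up to $\tau_0$ moves $z$ by at most $\delta(t_1)$, so $|z|\le C_1\delta(t_0)$ on $[0,\tau_0]$, with $C_1=2j_0+2$.

Apply Lemma 3 with $z_\pm=\pm C_1\delta(t_0)$. The function $\psi_*$ vanishes on the region visited up to $\tau_0$, so that part of the trajectory is the same for $\psi=0$ and $\psi=\psi_*$. In both cases $f^\star=0$ and $f(\bar x)\ge\psi(\bar z)$. Hence (18) gives (9) and (10), after enlarging $C$ to cover $[t_0,\tau_0]$. ■

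### D. Proof of Theorem 3

**1) Construction.** Put $\gamma=\beta^2/\alpha^2\le1/9$. We choose, in this order, a large integer $m\ge2$, a small $\chi>0$, a large integer $N$, and a small $\sigma>0$. Let

$$W=\frac{8(m-1)}{3\gamma}\ge24,\qquad\epsilon=\frac1{(m+1)N}.$$

Besides agent 1, the network has a group $P$ of $N$ agents and a group $R$ of $mN$ agents. Join agent 1 to each member of $P$ with weight $1/N$. Join all pairs in $P\cup R$ with weight $W\epsilon$.

For $w\in\mathbb R^n$ with mean $w_S$ over $P\cup R$,

$$w^TLw=\frac1N\sum_{j\in P}(w_1-w_j)^2+W\sum_{j\ne1}(w_j-w_S)^2\ge\frac12\sum_i(w_i-w_S)^2.$$

Thus $\underline\rho(L)\ge1/2$. In (8), take $h=\alpha\chi$ and $u_i=\alpha\sigma k_i$, where

$$k_1=1,\qquad k_j=\frac W\epsilon-\epsilon\ \ (j\in P),\qquad k_j=-\frac W{m\epsilon}-\epsilon\ \ (j\in R).$$

These numbers sum to zero. The quadratic parts are $(L_f/2)$-smooth if $\alpha\chi\le L_f/4$ and $\sigma$ is small. We verify Lemma 2 on $J=[1/10,1/5]$.

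**2) The model at $\sigma=0$.** Measure time in units of $1/\alpha$. Write $s=d/dt$ and $\mathcal P=1+\gamma/s$, where $1/s$ stands for the integrator states. The model reads

$$(s+\chi)y_i=-\mathcal P(L\hat y)_i,\qquad sZ_i=-\mathcal P(L\hat Z)_i+k_iy_i.$$

Deviations from the group means affect neither those means nor agent 1. They form a triangular linear system with characteristic polynomials $s^2+(\chi+w)s+\gamma w$ and $s^2+ws+\gamma w$, where $w\in\{W,W+1/N\}$. All of these are Hurwitz, so it suffices to study agent 1 and the means.

Let $\epsilon y_S$ and $Z_S$ be the means over $P\cup R$. Let $\epsilon(y_S+y_D)$ and $Z_S+Z_D$ be the means over $P$. With $\omega=\hat y_1-\epsilon(y_S+y_D)$ and $\Omega=\hat Z_1-Z_S-Z_D$, averaging gives

$$\begin{aligned}
(s+\chi)y_1&=-\mathcal P\omega,\\
(s+\chi)y_S&=\mathcal P\omega,\\
(s+\chi)y_D&=-\mathcal P(Wy_D-m\omega),\\
sZ_1&=-\mathcal P\Omega+y_1,\\
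sZ_S&=\epsilon\mathcal P\Omega+\tfrac Wm y_D-\epsilon^2y_S,\\
sZ_D&=-\mathcal P(WZ_D-m\epsilon\Omega)+Wy_S+\big(W\tfrac{m-1}m-\epsilon^2\big)y_D.
\end{aligned}\tag{20}$$

Because $\sum_iv_i=0$, the first two equations share one integrator, as do the fourth and fifth. System (20) is polynomial in $\epsilon$, so we may begin with $\epsilon=0$.

**3) Stable cycles at $\epsilon=0$.** Here $y=y_1$ obeys (11) with the extra term $-\chi y$, and it alone determines the events. By the implicit function theorem, its periodic orbits persist for small $\chi$, uniformly on $J$. They satisfy (a), and their multiplier in $q$ has modulus below one. Let $T_1,T_2$ be their leg durations, and put

$$\Lambda=1/T_1+1/T_2-1.$$

We use the following identity. Suppose $X$ and $q$ are periodic over a cycle, $\dot X=-\hat X+q+\varphi$, and $\dot q$ is constant on each leg. Then $[q]=0$. If $\Delta$ is the increment of $X$ on the first leg, then $[\dot X]=\Delta(1/T_1+1/T_2)$ and $[\hat X]=-\Delta$. Hence

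$$\Lambda\Delta=[\varphi].\tag{21}$$

Taking $X=y$, $\varphi=-\chi y$ and $\Delta=-1$ gives $\Lambda=\chi[y]$. By (13), $\Lambda>0$ for small $\chi>0$.

Modulo shifts, the derivative of the return map at fixed $\mu$ is block triangular. Its diagonal blocks are as follows.

- The variable $q$ has the multiplier just mentioned.
- The variable $y_1+y_S$ has multiplier $e^{-\chi(T_1+T_2)}$.
- The variables $y_D$ and $Z_D$, each with its integrator, give exponentials of Hurwitz matrices.
- The variable $Z_1-Z_S$ with its integrator gives $M=M(T_2)M(T_1)$, where

$$M(T)=\begin{pmatrix}1-T-\gamma T^2/2&T\\-\gamma T&1\end{pmatrix}.$$

Direct multiplication gives

$$\det(I-M)=\gamma T_1T_2(T_1+T_2)\Lambda.$$

At $\chi=0$ we have $\Lambda=0$, so the eigenvalues of $M$ are $1$ and $\det M=(1-\gamma/(2AB))^2\in(0,1)$. For small $\chi>0$, they remain real, and $\det(I-M)>0$ forces the one near $1$ below $1$.

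All blocks are therefore Schur. Solving for the affine blocks in turn gives a continuous curve of fixed points satisfying (a) and (b).

**4) The sign of $I_1-I_2$ at $\epsilon=0$.** Periodicity of the integrators gives $\oint\omega=0$ and $\oint y_D=0$. Thus $Z_S$, and with it $Z_1$, is periodic, and $I_2=-I_1$.

Apply (21) to $X=Z_1$ with $\varphi=y+\mathcal P(Z_S+Z_D)$. Here $\mathcal P$ acts on the nonzero Fourier modes. The mean of $Z_S+Z_D$ only adds constants to $\varphi$ and $\dot q$, which does not affect (21). We obtain $I_1-I_2=2[\varphi]/\Lambda$.

Put $H_\chi=W\mathcal P/(s+\chi+W\mathcal P)$. On the nonzero modes, (20) gives $y_S=-y$ and $y_D=\frac mWH_\chi\hat y$. Since $(m-1)/W=3\gamma/8$, it follows that

$$\varphi=y+\frac{\mathcal P}sH_\chi\hat y-H_0y+\frac{3\gamma}8H_0H_\chi\hat y.$$

Let $\chi\to0$ with $m$ fixed. The orbit converges to that of (11), on which $(\mathcal P/s)\hat y=-y$. The multipliers converge and stay bounded on the nonzero modes. By Parseval's identity,

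$$[\varphi]\to\Big[y-2H_0y+\frac{3\gamma}8H_0^2\hat y\Big].\tag{22}$$

On the imaginary axis, $H_0=W(s+\gamma)/(s^2+Ws+W\gamma)$ satisfies $|H_0|^2\le2$, because $W\ge4\gamma$. It also tends to $1$ pointwise as $m\to\infty$. By Parseval's identity and (13), the right side of (22) then tends to

$$\frac{3\gamma}8[\hat y]-[y]=\gamma\Big(\frac38-\frac1{12AB}\Big).$$

This is positive at $\mu=1/10$, where $AB=0.24$, and negative at $\mu=1/5$, where $AB=0.21$. Choosing $m$ large and then $\chi$ small gives (d). By (13), we may also require $\oint(y-\hat y)>0$ throughout $J$.

**5) Small $\epsilon>0$.** By the implicit function theorem and the compactness of $J$, the fixed points persist for large $N$. So do (a), (b), (d) and the inequality $\oint(y_1-\hat y_1)>0$.

Periodicity of the $y$-integrators gives $L\oint\hat y=0$. Hence $\oint y_j=\oint\hat y_1$ for every $j\ne1$. Since $k_1=1$ and $\sum_ik_i=0$,

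$$I_1+I_2=\oint\dot{\bar Z}=\frac1n\sum_ik_i\oint y_i=\frac1n\oint(y_1-\hat y_1)>0.$$

This is (c), and Lemma 2 provides a walking set $\mathcal K$ with nonempty interior.

Consider the initial states whose normalized state lies in the interior of $\mathcal K$ and for which $0<\bar z(0)<\delta(0)$. They form a nonempty open subset of $\{\sum_iv_i=0\}$. Lemma 3 with $\tau_0=0$ and $z_\pm=0$ gives (9) and (10) for all of them. ■

### E. Proof of Corollary 1

Sufficiency in 1) is part of Theorem 1. For 2), (6) and coercivity keep $\bar x$ bounded. Since $\nabla f(\bar x)\to0$ and $x_i-\bar x\to0$, the agents approach the stationary set.

If either integral diverges, the limit of $\dot\delta/\delta$ must be zero, so Theorem 2 applies for some $t_0$. Necessity in 1) follows from (9).

For 2), suppose $\int_0^\infty\delta^2=\infty$. Then $\int_0^\infty\delta=\infty$, so the function $G$ in Lemma 3 is positive everywhere. Hence $\psi_*'>0$ on $(z_+,\infty)$, and (18) gives $z(t)\to\infty$ and $\psi_*(z(t))\to\infty$.

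Choose $z_{\min}<\inf_tz(t)$. Replace $\psi_*$ on $(-\infty,z_{\min})$ by a $C^2$ continuation with negative derivative, with $|\psi''|\le L_f/2$, that tends to infinity as $z\to-\infty$. The trajectory is unchanged and $f$ is now coercive. Its stationary set is the segment $[z_{\min},z_+]\times\{0\}$, and the distance from the agents to this segment tends to infinity. ■
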